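# Stochastic Viability with Control in the Noise Is a Deterministic Game for Thin Families of Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For regular coefficients, a closed set is invariant under a stochastic differential equation exactly when it is invariant under the associated deterministic ("tychastic") system. We ask whether this remains true for viability, where a controller acting on both the drift and the diffusion has to find one control that keeps the state in the set. In general it does not, since motion by mean curvature is such a problem.

We prove that it does when the family of diffusions is *thin*. This covers switching among countably many diffusions and arbitrary control of the intensities of independent noises. The control set is compact, the drift is bounded and Lipschitz, the diffusion is bounded with a bounded Lipschitz derivative, and relaxed controls are allowed. The stochastic viability kernel of any closed set is then the guaranteed viability kernel of a deterministic differential game, and is characterized by a first-order normal condition. Every extremal feedback of the game, applied to a slightly noisy observation, approximately solves the stochastic problem. We deduce a support theorem for these controlled diffusions.

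The condition on the control set is optimal. The equivalence holds for all systems whose diffusion is Lipschitz in the control if and only if no Lipschitz function maps the control set onto a segment.

**Keywords:** stochastic viability, guaranteed viability, differential game, support theorem, contingent curvature, stochastic target problem.

---

Let $U$ be a compact metric space and $W$ an $n$-dimensional Brownian motion. We study the controlled equation in $\mathbf R^m$

$$d\xi=\gamma(\xi,u)\,dt+\sigma(\xi,u)\,dW,\qquad u(t)\in U. \tag{1}$$

We write $\sigma^i$ for the columns of $\sigma$ and $D$ for the derivative in the state. The following assumption is in force throughout.

**(H)** *The maps $\gamma$, $\sigma$ and $D\sigma$ are bounded, continuous, and Lipschitz in $x$ uniformly in $u$.*

The Stratonovich drift, computed with the control frozen, is

$$\mathbf s(x,u):=\gamma(x,u)-\frac12\sum_{i=1}^nD\sigma^i(x,u)\sigma^i(x,u).$$

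It defines a game against Nature,

$$x'=\mathbf s(x,u)+\sigma(x,u)v,\qquad u(t)\in U,\quad v(t)\in\mathbf R^n, \tag{2}$$

in which the controller chooses $u$ without knowing the current perturbation, or *tyche*, $v$.

When $U$ is a point, (1) and (2) have the same closed invariant sets ([20, Stroock & Varadhan], [14, Doss]). A geometric explanation for nonsmooth sets is given in [4, Aubin & Doss]. If the identity $\langle p,\sigma^i(x)\rangle=0$ is differentiated along the graph of the normal cone, it determines the curvature of the set in the direction $\sigma^i$. The second-order condition for invariance thus becomes a first-order one.

The equivalence was extended in [13, Da Prato & Frankowska] and [10, Buckdahn, Quincampoix, Rainer & Teichmann] to invariance under *all* controls, a property that reduces to constant controls. First-order conditions for uncontrolled equations with less regular coefficients appear in [1, Abi Jaber, Bouchard & Illand] and [2, Abi Jaber & Tappe].

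Viability theory, however, asks whether *some* control keeps the state in the set. Even in the Black–Scholes example of [4], the portfolio is a smooth feedback fixed in advance. The known criteria for (1) use stochastic tangent sets ([3, Aubin & Da Prato]) or are of second order ([9, Buckdahn, Peng, Quincampoix & Rainer], [7, Bardi & Jensen]). There is a real obstruction: a controller who can turn the direction of the noise produces motion by mean curvature ([8, Buckdahn, Cardaliaguet & Quincampoix], [19, Soner & Touzi]). The deterministic games of [15, Kohn & Serfaty] for that motion are played in discrete time with a parabolic scaling, and are not of the form (2).

We show that the obstruction depends on the metric size of the family of diffusions. Call a metric space **thin** if the range of every real Lipschitz function on it has Lebesgue measure zero. Countable spaces are thin, and so are all spaces of zero one-dimensional Hausdorff measure. We say that the family of diffusions is thin if the following holds.

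**(T)** *There is a set $\Theta$ of bounded differentiable maps $\tau:\mathbf R^m\to\mathbf R^{m\times k}$, which is $\sigma$-compact and thin for the uniform distance, such that for each $u\in U$ some $\tau\in\Theta$ and some $c\ge1$ satisfy*

$$c^{-1}|\tau(x)^*p|\le|\sigma(x,u)^*p|\le c\,|\tau(x)^*p|\qquad\text{for all }x,p.$$

The drift is not restricted by (T). The assumption holds in each of these cases:

- the maps $\sigma(\cdot,u)$ form a finite or countable set;
- $\sigma^i(x,u)=a_i(u)g^i(x)$, with $g^i$ bounded and differentiable (take the $2^n$ matrices whose $i$-th column is $g^i$ or $0$);
- $\sigma(x,u)=\tau(x)A(x,u)$, with $\tau$ bounded and differentiable, and $A$, $A^{-1}$ bounded;
- $U$ is thin and $\sigma$ is Lipschitz in $u$, uniformly in $x$.

Under (H) and (T), and with relaxed controls allowed in (1), we prove three results.

1. The systems (1) and (2) have the same viability kernels, for all closed constraints and targets. These kernels are characterized at first order (Theorem 3.1).
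2. The extremal feedbacks of the game also regulate the diffusion, up to an error proportional to a small added observation noise (Theorem 3.3).
3. A closed set of paths carries the law of a controlled diffusion if and only if the controller of the game can approach that set against bounded tyches (Theorem 4.1). Without control, this is the Support Theorem.

Theorem 5.1 shows that every control space that is not thin carries a system for which the equivalence fails and no first-order criterion exists.

The earlier arguments do not apply here. A viable set need not be invariant under any of the fields $\sigma^i(\cdot,u)$, and the identity $\langle p,\sigma^i(x,u)\rangle=0$ holds only on a piece of the normal bundle that depends on $u$. The main point is that under (T) it can still be differentiated at almost every normal, for all $u$ at once.

**Outline —** Section 1 computes the curvature of a closed set along controlled diffusions. Section 2 treats the game, and Section 3 proves the Characterization Theorem. Section 4 deals with sets of paths and Section 5 with the optimality of thinness. Section 6 applies the results to Hamilton–Jacobi inequalities and to a hedging problem.

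## 1 Curvature along Controlled Diffusions

### 1.1 Normal Cones and Projections

Let $K\subset\mathbf R^m$ be closed and nonempty, with distance function $d_K$ and set-valued projection $\Pi_K$. Fix a Borel selection $\pi$ of $\Pi_K$. The normal cone $N_K(x)$ consists of the vectors $p$ such that $\langle p,z-x\rangle\le o(|z-x|)$ for $z\in K$.

A normal $p$ is *proximal* if $x\in\Pi_K(x+tp)$ for some $t>0$. After halving $t$, the point $x$ is the only projection. The pairs $(x,p)$ with $p$ proximal are dense in the graph of $N_K$ ([18, Rockafellar & Wets], 6.18).

Set $V:=\frac12d_K^2$. The function

$$G(y):=\tfrac12|y|^2-V(y)=\sup_{z\in K}\big(\langle y,z\rangle-\tfrac12|z|^2\big)$$

is convex, and $\Pi_K(y)\subset\partial G(y)$. By Alexandrov's Theorem ([22, Villani], Theorem 14.25), there is a Borel set $E$ of full measure on which the projection is unique and

$$\begin{cases}\pi(y+w)=\pi(y)+Qw+o(|w|),\\[2pt] G(y+w)=G(y)+\langle\pi(y),w\rangle+\frac12\langle Qw,w\rangle+o(|w|^2),\end{cases} \tag{3}$$

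for a symmetric matrix $Q=Q(y)\ge0$.

### 1.2 Thin Families of Equations

The gradient of a single function vanishes almost everywhere on its zero set. Thinness lets us choose one exceptional set for a whole family.

**Lemma 1.1** *Let $(\Theta,\rho)$ be $\sigma$-compact and thin. Let $\psi:\mathbf R^m\times\Theta\to\mathbf R$ be Borel in its first variable and satisfy*

$$|\psi(y,\tau)-\psi(y,\tau')|\le c(y)\,\rho(\tau,\tau'),$$

*with $c$ locally bounded. Suppose that all the functions $\psi(\cdot,\tau)$ are differentiable at each point of a Borel set $E$. Then, for almost every $y\in E$,*

$$\forall\,\tau\in\Theta,\qquad\psi(y,\tau)=0\ \Longrightarrow\ \nabla_y\psi(y,\tau)=0.$$

**Proof —** Fix a coordinate vector $e$. Let $S$ be the set of $y\in E$ for which some $\tau$ satisfies $\psi(y,\tau)=0$ and $\partial_e\psi(y,\tau)\ne0$. The function $\psi$ is jointly Borel, and so is $\partial_e\psi$ on $E\times\Theta$, as a limit of difference quotients. Hence $S$ is an analytic set and is Lebesgue measurable. By Fubini's Theorem, it suffices to show that $S$ meets each line $\{y_0+se\}$ in a null set.

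On such a line, write $\psi(s,\tau)$ for $\psi(y_0+se,\tau)$. For an integer $N\ge1$ and a compact interval $J$ with rational endpoints, let $\Gamma_{N,J}$ be the set of pairs $(\tau,s)\in\Theta\times J$ such that

$$\psi(s,\tau)=0\quad\text{and}\quad|s'-s|\le N|\psi(s',\tau)|\ \text{ for all }s'\in J.$$

Each point of $S$ on the line is the second component of an element of some $\Gamma_{N,J}$. If $(\tau,s)$ and $(\tau',s')$ both belong to $\Gamma_{N,J}$, then

$$|s'-s|\le N|\psi(s',\tau)-\psi(s',\tau')|\le N\Big(\sup_Jc\Big)\rho(\tau,\tau').$$

So $\Gamma_{N,J}$ is the graph of a real Lipschitz function on a subset of $\Theta$. Such a function has a Lipschitz extension to $\Theta$, and its range is therefore null. There are countably many pairs $(N,J)$. □

### 1.3 The Doss Lemma with Controls

**Lemma 1.2** *Assume (T). For almost every $y\in E$, set $x:=\pi(y)$, $p:=y-x$ and $A:=Q^+-I$, where $Q^+$ is the pseudo-inverse of $Q$. Then*

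$$\langle p,z-x\rangle+\tfrac12\langle A(z-x),z-x\rangle\le o(|z-x|^2)\qquad\text{for }z\in K. \tag{4}$$

*Moreover, for every $u\in U$ such that $\sigma(x,u)^*p=0$ and every $i$, with $\sigma^i$ and $D\sigma^i$ evaluated at $(x,u)$,*

$$\langle A\sigma^i,\sigma^i\rangle=-\langle p,D\sigma^i\sigma^i\rangle, \tag{5}$$

$$\langle(I-Q)z,z\rangle\le|z-\sigma^i|^2-\langle p,D\sigma^i\sigma^i\rangle\qquad\text{for all }z\in\mathbf R^m. \tag{6}$$

We call such a point $y$ a *Doss point* of $K$.

**Proof —** Let $z=x+\zeta\in K$. For every $w$,

$$G(y+w)\ge\langle y+w,z\rangle-\tfrac12|z|^2=G(y)+\langle x,w\rangle+\langle p,\zeta\rangle-\tfrac12|\zeta|^2+\langle w,\zeta\rangle.$$

Taking $w=Q^+\zeta$ and using (3) gives (4).

Next apply Lemma 1.1, for each column index $j$, to

$$\psi(y,\tau):=\langle y-\pi(y),\tau^j(\pi(y))\rangle,$$

with $c=d_K$. Fix $y\in E$ outside the exceptional sets. Let $u$ satisfy $\sigma(x,u)^*p=0$, and let $\tau$ be associated with $u$ by (T). Then $\tau(x)^*p=0$, so Lemma 1.1 yields

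$$\tau(\pi(y'))^*(y'-\pi(y'))=o(|y'-y|).$$

By (T), the same holds with $\sigma(\cdot,u)$ in place of $\tau$. Thus the gradient at $y$ of $y'\mapsto\langle y'-\pi(y'),\sigma^i(\pi(y'),u)\rangle$ vanishes. With $q^i:=(D\sigma^i)^*p$, this gradient is $(I-Q)\sigma^i+Qq^i$. Therefore

$$Qw^i=\sigma^i,\qquad\text{where }w^i:=\sigma^i-q^i. \tag{7}$$

It follows that

$$\langle Q^+\sigma^i,\sigma^i\rangle=\langle Qw^i,w^i\rangle=|\sigma^i|^2-\langle p,D\sigma^i\sigma^i\rangle,$$

which is (5). Finally,

$$0\le\langle Q(z-w^i),z-w^i\rangle=\langle Qz,z\rangle-2\langle\sigma^i,z\rangle+|\sigma^i|^2-\langle p,D\sigma^i\sigma^i\rangle,$$

which is (6). □

**Remark —** By (7), the curve $t\mapsto\big(\pi(y+tw^i),\,y+tw^i-\pi(y+tw^i)\big)$, which lies in the graph of $N_K$, has initial velocity $(\sigma^i,-q^i)$. In the notation of [4], $-q^i\in DN_K(x,p)(\sigma^i)$. The nonemptiness of this contingent derivative is assumed in [4] ("curvaceous" sets). At Doss points it is automatic in the directions that we need.

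### 1.4 First and Second-Order Conditions

Set

$$\mathcal U(x,p):=\{u\in U\mid\sigma(x,u)^*p=0,\ \langle p,\mathbf s(x,u)\rangle\le0\},$$

$$L_u\varphi(x):=\langle\nabla\varphi(x),\gamma(x,u)\rangle+\frac12\sum_{i=1}^n\varphi''(x)\big(\sigma^i(x,u),\sigma^i(x,u)\big).$$

Since $U$ is compact, the set of pairs $(x,p)$ with $\mathcal U(x,p)\neq\emptyset$ is closed. It is also a cone in $p$.

**Definition 1.3** *Let $C\subset K$ be closed, possibly empty. We say that $K$ satisfies, outside $C$,*

- *the **first-order condition** if $\mathcal U(x,p)\ne\emptyset$ for all $x\in K\setminus C$ and all $p\in N_K(x)$;*
- *the **second-order condition** if $\min_uL_u\varphi(x)\le0$ whenever $\varphi$ is of class $C^2$ and has a local maximum on $K$ at $x\in K\setminus C$.*

The second is the condition of [7, Bardi & Jensen].

**Proposition 1.4** *Under (T), the second-order condition implies the first-order condition.*

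**Proof —** Let $y$ be a Doss point with $x=\pi(y)\notin C$, and let $p=y-x$. By (4), the function

$$\varphi_j(z):=\langle p,z-x\rangle+\tfrac12\langle A(z-x),z-x\rangle-|z-x|^2/j$$

has a local maximum on $K$ at $x$, equal to $0$. So does $\varphi_j+j\varphi_j^2$. Hence some $u_j\in U$ satisfies, with the coefficients evaluated at $(x,u_j)$,

$$\langle p,\gamma\rangle+\frac12\sum_i\langle A\sigma^i,\sigma^i\rangle+j|\sigma^*p|^2\le\frac1j\sum_i|\sigma^i|^2.$$

A cluster point $u$ of the $u_j$ satisfies $\sigma(x,u)^*p=0$ and $\langle p,\gamma\rangle+\frac12\sum_i\langle A\sigma^i,\sigma^i\rangle\le0$. By (5), $u\in\mathcal U(x,p)$.

Now let $p$ be any proximal normal at $x\in K\setminus C$, and choose $t>0$ with $\Pi_K(x+tp)=\{x\}$. Take Doss points $y_j\to x+tp$. Then $\pi(y_j)\to x$ and $y_j-\pi(y_j)\to tp$, so $\mathcal U(x,p)\ne\emptyset$. The density of proximal normals completes the proof. □

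## 2 Guaranteed Viability under Tychastic Games

This section does not use (T). It adapts to unbounded tyches the extremal aiming of [16, Krasovskii & Subbotin] and the leadership kernels of [11, Cardaliaguet].

Let $C\subset K$ be closed, with the convention $d_\emptyset=+\infty$. The *defect* of a continuous path $\omega$ is

$$\Delta_T(\omega):=\sup_{t\le T}\ \min\Big\{d_K(\omega(t)),\ \min_{s\le t}d_C(\omega(s))\Big\}.$$

It is $1$-Lipschitz for the uniform norm. It vanishes for all $T$ exactly when $\omega$ stays in $K$ forever or until it reaches the target $C$. We then call $\omega$ *viable*.

A *strategy* consists of times $0=t_0<t_1<\cdots\to\infty$ and a map from tyches $v(\cdot)$ to controls $u(\cdot)$. The control must be constant on each $[t_j,t_{j+1})$, with a value that depends only on the restriction of $v$ to $[0,t_j)$.

**Definition 2.1** *The **guaranteed viability kernel** $\mathrm{Guar}(K,C)$ is the set of initial states from which, for all $T,M,\varepsilon>0$, some strategy ensures $\Delta_T(x(\cdot))\le\varepsilon$ in (2) against every tyche with $\|v\|_\infty\le M$.*

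**Proposition 2.2** *The kernel $\mathrm{Guar}(K,C)$ is closed, lies between $C$ and $K$, and satisfies the first-order condition outside $C$.*

**Proof —** The inclusions are clear. For a fixed control and a fixed tyche bounded by $M$, two solutions starting at $x$ and $\tilde x$ differ on $[0,T]$ by at most $e^{c(1+M)T}|x-\tilde x|$. This gives the following property, which implies closedness.

$(*)$ If from $x_j$ some strategy ensures $\Delta_j\le1/j$ against all tyches bounded by $j$, then every cluster point of $(x_j)$ belongs to the kernel.

Suppose that $p$ is normal to the kernel at $x\notin C$ and that $\mathcal U(x,p)=\emptyset$. By compactness of $U$, there are $M,\beta>0$ such that

$$\langle p,\mathbf s(x,u)\rangle+M|\sigma(x,u)^*p|\ge2\beta\qquad\text{for all }u\in U.$$

For $j\ge M$, take a strategy from $x$ that ensures $\Delta_{j+1}\le1/j$ against tyches bounded by $j$. On each of its intervals in turn, let Nature answer the control $u$ by a maximizer of $\langle p,\sigma(x,u)v\rangle$ over $|v|\le M$. There are $c$ and $t^*\in(0,1]$, independent of $j$, such that the resulting solution satisfies

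$$|x_j(t)-x|\le ct<\tfrac12d_C(x),\qquad\langle p,x_j(t)-x\rangle\ge\beta t\qquad(t\le t^*).$$

Fix $t\in(0,t^*]$. For large $j$, the path has not come within $1/j$ of $C$ by time $t$. The continuation of the strategy therefore ensures $\Delta_j\le1/j$ from $x_j(t)$. By $(*)$, the kernel contains a point $z_t$ with $|z_t-x|\le ct$ and $\langle p,z_t-x\rangle\ge\beta t$. Letting $t\to0$ contradicts the normality of $p$. □

Conversely, suppose that $K$ satisfies the first-order condition outside $C$. Put

$$O:=\{y\mid d_K(y)<d_C(y)\},\qquad\mathcal R(y):=\bigcup_{x\in\Pi_K(y)}\mathcal U(x,y-x).$$

The set $O$ is open, and $d_C=d_K$ outside $O$. The map $\mathcal R$ has a closed graph and nonempty values on $O$. By measurable selection, there are Borel maps $\mathbf u:\mathbf R^m\to U$ with $\mathbf u(y)\in\mathcal R(y)$ on $O$. We call any such map an **extremal feedback**.

**Proposition 2.3** *If $K$ satisfies the first-order condition outside $C$, then $\mathrm{Guar}(K,C)=K$. The required strategies are obtained by sampling any extremal feedback with a small step $h$.*

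**Proof —** Start from a point of $K$ and use the control $u_j=\mathbf u(x(jh))$ on $[jh,(j+1)h)$. For $|v|\le M$, let $a$ bound both the size and the Lipschitz constant in $x$ of $f:=\mathbf s+\sigma v$. Let $\theta$ be the smaller of $T$ and the first time at which $x(t)\notin O$.

If $jh<\theta$, some $z\in\Pi_K(x(jh))$ satisfies $\langle x(jh)-z,f(z,u_j,v)\rangle\le0$ for all $v$. On the corresponding interval we have $|x(t)-x(jh)|\le ah$, and so

$$\frac12\frac d{dt}|x(t)-z|^2\le a|x(t)-z|^2+a^2h.$$

By induction on $j$, $d_K(x(t))^2+ah\le ah\,e^{2at}$ for $t\le\theta$. If $\theta<T$, then $d_C(x(\theta))=d_K(x(\theta))$. In both cases $\Delta_T\le\sqrt{ah}\,e^{aT}$. □

## 3 Controlled Stochastic Systems

### 3.1 The Characterization Theorem

An *ordinary control* is a $U$-valued process that is progressively measurable for a filtration in which $W$ is a Brownian motion.

A *relaxed solution* starting at $x$ is a probability $\mathbf P$ on $C(\mathbf R_+,\mathbf R^m)$ with the following property. The canonical process $\xi$ is a semimartingale starting at $x$, whose drift and quadratic variation have densities

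$$(b(t),a(t))\in\mathrm{co}\,\{(\gamma,\sigma\sigma^*)(\xi(t),u)\mid u\in U\}.$$

We denote the set of relaxed solutions by $\mathcal P(x)$. It contains the laws produced by ordinary controls. Relaxation is needed for exact viability even when $\sigma=0$.

Equivalently, $\mathbf P\in\mathcal P(x)$ when $\xi(0)=x$ and

$$\varphi(\xi(t))-\int_0^t\min_uL_u\varphi(\xi(s))\,ds\quad\text{is a submartingale for all }\varphi\in C_c^2. \tag{8}$$

One direction is Itô's formula. For the other, (8) applied to $\pm\varphi$ shows that $\xi$ is a semimartingale with such densities. Testing with truncated quadratic polynomials with rational coefficients then places $(b,a)$ in the convex hull.

We use two standard consequences of (8).

- *Compactness.* If $x_j\to x$ and $\mathbf P_j\in\mathcal P(x_j)$, then a subsequence converges weakly to an element of $\mathcal P(x)$. Tightness is Theorem 1.4.6 of [21, Stroock & Varadhan], and (8) passes to the limit because its integrand is bounded and continuous.
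- *Conditioning.* The conditional law of $\xi(t+\cdot)$ given the past up to time $t$ belongs to $\mathcal P(\xi(t))$ almost surely, because (8) reduces to countably many inequalities.

The **stochastic viability kernel** $\mathrm{Stoch}(K,C)$ is the set of $x$ such that, under some $\mathbf P\in\mathcal P(x)$, almost every path is viable.

**Theorem 3.1 (Characterization Theorem)** *Assume (H) and (T), and let $C\subset K$ be any closed sets. Then*

$$\mathrm{Stoch}(K,C)=\mathrm{Guar}(K,C).$$

*This set is the largest closed set between $C$ and $K$ that satisfies the first-order condition outside $C$. Furthermore, the following statements are equivalent:*

1. *$K=\mathrm{Stoch}(K,C)$;*
2. *$K=\mathrm{Guar}(K,C)$;*
3. *for every $x\in K\setminus C$ and every $p\in N_K(x)$, there is $u\in U$ such that*
$$\begin{cases}i)&\langle p,\sigma^i(x,u)\rangle=0,\quad i=1,\dots,n,\\ ii)&\langle p,\gamma(x,u)\rangle-\frac12\sum_i\langle p,D\sigma^i(x,u)\sigma^i(x,u)\rangle\le0;\end{cases}$$
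4. *$K$ satisfies the second-order condition outside $C$.*

The proof requires the stochastic counterparts of Propositions 2.2 and 2.3. The first is a classical argument (compare [7] and [19]).

**Proposition 3.2** *The kernel $\mathrm{Stoch}(K,C)$ is closed, lies between $C$ and $K$, and satisfies the second-order condition outside $C$.*

**Proof —** Denote the kernel by $S$. The inclusions are clear. The viable paths form a closed set, so $S$ is closed by compactness.

Suppose that $\varphi\in C_c^2$ has a local maximum on $S$ at $x\notin C$ and that $\min_uL_u\varphi(x)>0$. Choose a closed ball around $x$, disjoint from $C$, on which $\min_uL_u\varphi>0$ and on whose intersection with $S$ we have $\varphi\le\varphi(x)$. Let $\theta$ be the hitting time of its boundary, and let $\mathbf P\in\mathcal P(x)$ be carried by viable paths.

On $\{t<\theta\}$ the shifted path $\xi(t+\cdot)$ is viable, so $\xi(t)\in S$ almost surely by conditioning. By continuity, $\xi(1\wedge\theta)\in S$ almost surely. Then (8) gives

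$$0\ge\mathbf E\,\varphi(\xi(1\wedge\theta))-\varphi(x)\ge\mathbf E\int_0^{1\wedge\theta}\min_uL_u\varphi(\xi(s))\,ds>0,$$

a contradiction. □

### 3.2 Extremal Feedbacks under White Noise

Lemma 1.2 holds only almost everywhere, and a degenerate diffusion may live in a null set. We therefore let the controller blur the observation. The use of a small additional noise to construct feedbacks goes back to [17, Krylov], and the use of $d_K^2$ to [9].

Let $B$ be an $m$-dimensional Brownian motion independent of $W$. For $\eta,h>0$, put $\bar t:=h\lfloor t/h\rfloor$ and solve (1), interval by interval, with the ordinary control

$$u(t):=\mathbf u(Y(\bar t)),\qquad Y:=\xi+\eta B. \tag{9}$$

The dynamics of $\xi$ are unchanged, since $B$ enters only through the choice of $u$.

We shall use Krylov's estimate ([17], Chapter 2, §2). Let $Y$ be an Itô process in $\mathbf R^m$ with bounded coefficients and covariance at least $\eta^2I$. Let $\theta$ be a stopping time not exceeding its exit time from a bounded open set $O'$. Then, for Borel $f\ge0$,

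$$\mathbf E\int_0^\theta f(Y(s))\,ds\le c_1\|f\|_{L^m(O')}, \tag{10}$$

where $c_1$ depends only on $m$, $\eta$, the diameter of $O'$ and the bounds on the coefficients.

**Theorem 3.3** *Assume (H) and (T). Let $K$ satisfy the first-order condition outside $C$, and let $\mathbf u$ be any extremal feedback. For $x_0\in K$ and $T,\varepsilon,\eta>0$, the solution of (1) and (9) starting at $x_0$ satisfies*

$$\limsup_{h\to0}\ \mathbf P\big(\Delta_T(\xi)>2\varepsilon\big)\le c\,\frac{\eta^2}{\varepsilon^2},$$

*where $c$ depends only on $T$, the dimensions and the Lipschitz constants of $\gamma$ and $\sigma$. In particular, $\mathrm{Stoch}(K,C)=K$.*

**Proof —** We may assume that $x_0\notin C$. Fix $N>0$ and put

$$O':=O\cap\{d_K<\varepsilon\}\cap\{y\mid|y-x_0|<N\}.$$

Let $\theta$ be the smallest of $T$, the exit time of $Y$ from $O'$, and the first time at which $\eta|B|=\varepsilon$.

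*Step 1: an inequality at Doss points.* Let $y$ be a Doss point, $x=\pi(y)$, $p=y-x$ and $u\in\mathcal R(y)=\mathcal U(x,p)$. For any $z\in\mathbf R^m$, apply (6) to the vectors $\sigma^i(z,u)$. This gives

$$\begin{aligned}&\langle p,\gamma(z,u)\rangle+\frac12\sum_i\big\langle(I-Q)\sigma^i(z,u),\sigma^i(z,u)\big\rangle\\&\quad\le\langle p,\mathbf s(x,u)\rangle+|p|\,|\gamma(z,u)-\gamma(x,u)|+\frac12\sum_i|\sigma^i(z,u)-\sigma^i(x,u)|^2\\&\quad\le c_0\big(V(y)+|z-y|^2\big).\end{aligned} \tag{11}$$

The last line uses $\langle p,\mathbf s(x,u)\rangle\le0$, $|z-x|\le|z-y|+|p|$ and $|p|^2=2V(y)$.

*Step 2: regularization.* Let $V_\delta$, for $0<\delta\le1$, be a standard mollification of $V$. Since $G$ is convex, $V_\delta''\le I$. By (3), $\nabla V_\delta(y)\to p$ and $V_\delta''(y)\to I-Q$ at every $y\in E$. Define

$$F_\delta(y,z,u):=\langle\nabla V_\delta(y),\gamma(z,u)\rangle+\frac12\sum_iV_\delta''(y)\big(\sigma^i(z,u),\sigma^i(z,u)\big)-c_0\big(V(y)+|z-y|^2\big),$$

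$$e_\delta(y):=\sup\{F_\delta(y,z,u)^+\mid u\in\mathcal R(y),\ |z-y|\le\varepsilon\},\qquad\sup\emptyset:=0.$$

The function $e_\delta$ is upper semicontinuous because $\mathcal R$ has a closed graph. It is bounded on $\overline{O'}$ uniformly in $\delta$, because $V_\delta''\le I$ and $V$ is locally Lipschitz. By (11), it tends to $0$ at every Doss point. Hence $\|e_\delta\|_{L^m(O')}\to0$.

A bounded upper semicontinuous function is a decreasing limit of continuous ones. We may therefore choose continuous functions $f_\delta\ge e_\delta$ on $\overline{O'}$ with $\|f_\delta\|_{L^m(O')}\to0$.

*Step 3: the estimate of the distance.* For $s<\theta$ we have $u(s)\in\mathcal R(Y(\bar s))$ and $|\xi(\bar s)-Y(\bar s)|\le\varepsilon$. Thus

$$F_\delta(Y(\bar s),\xi(\bar s),u(s))\le f_\delta(Y(\bar s)).$$

For fixed $\delta$, the function $F_\delta-f_\delta$ is uniformly continuous on the compact set where these arguments lie. The increments of $(Y,\xi)$ between $\bar s$ and $s$ are $O(\sqrt h)$ in $L^2$. Together with (10), this yields

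$$\limsup_{h\to0}\ \mathbf E\int_0^\theta F_\delta(Y(s),\xi(s),u(s))^+\,ds\le c_1\|f_\delta\|_{L^m(O')}. \tag{12}$$

By Itô's formula, the drift of $V_\delta(Y)$ is

$$F_\delta(Y,\xi,u)+c_0\big(V(Y)+\eta^2|B|^2\big)+\tfrac12\eta^2\operatorname{tr}V_\delta''(Y).$$

Now $V(x_0)=0$, $\operatorname{tr}V_\delta''\le m$, and $V_\delta\to V$ uniformly on $\overline{O'}$. So, for $t\le T$,

$$\mathbf E\,V(Y(t\wedge\theta))\le c_0\int_0^t\mathbf E\,V(Y(s\wedge\theta))\,ds+\frac m2(c_0T^2+T)\,\eta^2+r(h,\delta),$$

where $r\ge0$ and, by (12), $\lim_{\delta\to0}\limsup_{h\to0}r(h,\delta)=0$. Gronwall's Lemma gives

$$\limsup_{h\to0}\ \mathbf E\,V(Y(\theta))\le c_2\eta^2,\qquad c_2:=\frac m2(c_0T^2+T)e^{c_0T}.$$

*Step 4: conclusion.* Consider three events.

- The event $d_K(Y(\theta))\ge\varepsilon$ has probability at most $2c_2\eta^2/\varepsilon^2+o(1)$ as $h\to0$.
- The event $\max_{t\le T}\eta|B(t)|\ge\varepsilon$ has probability at most $mT\eta^2/\varepsilon^2$, by Doob's inequality.
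- The event $\max_{t\le T}|Y(t)-x_0|\ge N$ has a probability that tends to $0$ as $N\to\infty$, uniformly in $h$.

Outside these events, $d_K(\xi)\le2\varepsilon$ on $[0,\theta]$. Moreover, either $\theta=T$, or $Y(\theta)\notin O$ and then $d_C(\xi(\theta))\le2\varepsilon$. In both cases $\Delta_T(\xi)\le2\varepsilon$. Letting $N\to\infty$ proves the estimate.

For each $j$ we can now choose $\eta$ and $h$ so that $\mathbf P(\Delta_j(\xi)>1/j)\le1/j$. A weak cluster point of these laws belongs to $\mathcal P(x_0)$ and is carried by viable paths. □

**Proof of Theorem 3.1 —** Both kernels are closed and satisfy the first-order condition outside $C$. For $\mathrm{Guar}$ this is Proposition 2.2, and for $\mathrm{Stoch}$ it follows from Propositions 3.2 and 1.4.

Let $S$ be any closed set between $C$ and $K$ that satisfies this condition. By Proposition 2.3 and Theorem 3.3,

$$S=\mathrm{Guar}(S,C)\subset\mathrm{Guar}(K,C),\qquad S=\mathrm{Stoch}(S,C)\subset\mathrm{Stoch}(K,C).$$

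So each kernel is the largest such set, and statements 1, 2 and 3 are equivalent. Finally, 1 implies 4 by Proposition 3.2, and 4 implies 3 by Proposition 1.4. □

**Example: Noisy Actuators —** Consider

$$d\xi=f(\xi)\,dt+\sum_iu_i\,g^i(\xi)\,(dt+dW^i),\qquad|u_i|\le1,$$

under (H). A closed set $K$ is stochastically viable if and only if, for all $x\in K$ and $p\in N_K(x)$,

$$\langle p,f(x)\rangle\le\frac12\sum_{i\,:\,\langle p,g^i(x)\rangle=0}\langle p,Dg^i(x)g^i(x)\rangle^+.$$

## 4 A Support Theorem for Controlled Diffusions

Fix $T>0$ and $x_0\in\mathbf R^m$. Distances between paths are uniform distances on $[0,T]$ unless another interval is named.

**Theorem 4.1** *Assume (H) and (T). For a nonempty closed set $\mathcal K\subset C([0,T],\mathbf R^m)$, the following statements about solutions starting at $x_0$ are equivalent:*

1. *some relaxed solution belongs to $\mathcal K$ almost surely;*
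2. *for all $M,\varepsilon>0$, some strategy keeps the solution of (2) within distance $\varepsilon$ of $\mathcal K$ against every tyche bounded by $M$;*
3. *for every $\varepsilon>0$, some ordinary control gives $\mathbf P(d(\xi,\mathcal K)>\varepsilon)\le\varepsilon$.*

*Consequently, for every bounded uniformly continuous functional $\Phi$ of the path,*

$$\min_{\mathbf P\in\mathcal P(x_0)}\ \sup_{\omega\in\operatorname{supp}\mathbf P}\Phi(\omega)=\sup_{M>0}\ \inf_{\text{strategies}}\ \sup_{\|v\|_\infty\le M}\Phi(x(\cdot)). \tag{13}$$

When $U$ is a point, statements 1 and 2 say that the support of the diffusion and the set of tychastic trajectories lie in the same closed sets. This is the theorem of [20].

**Proof —** We encode the path approximately in finitely many noiseless variables and apply Theorem 3.1.

*The extended system.* Fix $\delta,\lambda>0$, and let $\kappa$ be the projection onto the closed ball of radius $\delta$ centered at $0$. Add to the state $x$ a clock $t$ and the variables

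$$y'=\lambda\kappa(x-y),\qquad z_j'=\lambda\cos(j\pi t/T)\,\kappa(x-y),\quad j=0,\dots,N,$$

with $y(0)=x_0$ and $z(0)=0$. The extended system satisfies (H) and (T). Each path $\omega$ has a lift $\hat\omega=(\omega,t,y,z)$, which depends on $\omega$ in a Lipschitz way. The lift of a relaxed solution is a relaxed solution.

The path $y$ always lies in the compact set of $\lambda\delta$-Lipschitz paths starting at $x_0$. On this set, the functionals $z_j(T)=\int_0^T\cos(j\pi t/T)\,y'(t)\,dt$, for $j\ge0$, are continuous and separate points. By compactness, we can fix $N$ and $\varepsilon_0>0$, depending on $\delta$ and $\lambda$, such that

$$|z(T)-\tilde z(T)|<\varepsilon_0\ \Longrightarrow\ \|y-\tilde y\|\le\delta. \tag{14}$$

Let $Z$ be the closure of the set of values $z(T)$ of the paths $\omega\in\mathcal K$ that satisfy $\|\omega-y\|\le\delta$. Put

$$\hat K:=\{t\le T\},\qquad\hat C:=\{t\le T,\ |x-y|\ge\delta\}\cup\{t=T,\ z\in Z\},$$

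and let $\hat\Delta$ be the corresponding defect. We use three facts.

(a) *The lift of every $\omega\in\mathcal K$ reaches $\hat C$ by time $T$.* This follows from the definition of $Z$.

(b) *There is $\varepsilon_1>0$ such that, if $|\omega-y|\le\delta/2$ on $[0,T+1]$ and $\hat\Delta_{T+1}(\hat\omega)\le\varepsilon_1$, then $d(\omega,\mathcal K)\le3\delta$.*

Indeed, take $\varepsilon_1<\min(1,\delta/4)$. The lift is at distance $1$ from $\hat K$ at time $T+1$, so it comes within $\varepsilon_1$ of $\hat C$ at some time $s\le T+1$. It cannot come that close to the first part of $\hat C$. Hence $|s-T|\le\varepsilon_1$ and $d_Z(z(s))\le\varepsilon_1$. Since $z'$ is bounded, $d_Z(z(T))<\varepsilon_0$ if $\varepsilon_1$ is small. By (14), some $\tilde\omega\in\mathcal K$ satisfies $\|\tilde\omega-\tilde y\|\le\delta$ and $\|\tilde y-y\|\le\delta$, which proves (b).

(c) *Given a compact set of paths starting at $x_0$, the inequality $|\omega-y|\le\delta/2$ holds on $[0,T+1]$ for all of them once $\lambda$ is large.*

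Indeed, the solution of the linear equation $y'=\lambda(\omega-y)$ converges to $\omega$ uniformly on such a set. Once it is within $\delta$ of $\omega$, it also solves the truncated equation.

*1 implies 2.* Given $M$ and $\delta$, the solutions of (2) with $\|v\|_\infty\le M$ have a common Lipschitz constant. Choose $\lambda$ for them by (c). By (a), the extended initial state belongs to $\mathrm{Stoch}(\hat K,\hat C)$, which equals $\mathrm{Guar}(\hat K,\hat C)$. Some strategy therefore ensures $\hat\Delta_{T+1}\le\varepsilon_1$, and (b) gives $d(x(\cdot),\mathcal K)\le3\delta$.

*2 implies 3.* Given $\delta$, use (c) and the tightness of $\mathcal P(x_0)$ to choose $\lambda$ such that, under every relaxed solution, $|\xi-y|\le\delta/2$ on $[0,T+1]$ with probability at least $1-\delta$. By statement 2, fact (a) and the Lipschitz property of the lift, the extended initial state belongs to $\mathrm{Guar}(\hat K,\hat C)$. Theorem 3.3, applied to this kernel, provides an ordinary control with $\mathbf P(\hat\Delta_{T+1}>\varepsilon_1)\le\delta$. By (b), $\mathbf P(d(\xi,\mathcal K)>3\delta)\le2\delta$.

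*3 implies 1.* Take a weak cluster point of the laws as $\varepsilon\to0$.

In (13), the minimum is attained because $\mathcal P(x_0)$ is compact and $\mathbf P\mapsto\sup_{\operatorname{supp}\mathbf P}\Phi$ is lower semicontinuous. Apply the equivalence to $\mathcal K=\{\Phi\le c\}$. If the left side is at most $c$, then statement 2 and uniform continuity show that the right side is at most $c$. If the right side is less than $c$, then statement 2 holds, and so the left side is at most $c$. □

## 5 Optimality of Thinness

A compact metric space is thin if and only if no Lipschitz function maps it onto a nondegenerate segment. Indeed, if a Lipschitz function $f$ has a compact range $S$ of positive measure $|S|$, then $u\mapsto|S\cap(-\infty,f(u)]|$ is Lipschitz with range $[0,|S|]$.

**Theorem 5.1** *Let $U$ be a compact metric space. Consider all systems with control space $U$, in all dimensions, that satisfy (H) and whose diffusion is Lipschitz in $u$ uniformly in $x$. The following statements are equivalent:*

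1. *$U$ is thin;*
2. *for each such system, $\mathrm{Stoch}(K,C)=\mathrm{Guar}(K,C)$ for all closed sets $C\subset K$;*
3. *each such system has a first-order criterion, that is, a set $\mathcal N\subset\mathbf R^m\times\mathbf R^m$ such that a closed set $K$ equals $\mathrm{Stoch}(K,\emptyset)$ exactly when $\mathrm{Graph}(N_K)\subset\mathcal N$.*

**Proof —** If $U$ is thin, then $\Theta=\{\sigma(\cdot,u)\mid u\in U\}$ is a Lipschitz image of $U$, so it is compact and thin. Theorem 3.1 gives statements 2 and 3.

Otherwise, let $\vartheta$ be a Lipschitz map of $U$ onto $[0,2\pi]$. In the plane, take $\gamma=0$ and $\sigma(u)=(\cos\vartheta(u),\sin\vartheta(u))$. This is the system associated with motion by curvature in [8] and [19].

The unit circle satisfies the first-order condition, so it equals its guaranteed kernel by Proposition 2.3. Its stochastic kernel is empty, because every relaxed solution satisfies $\mathbf E|\xi(t)|^2=|\xi(0)|^2+t$. Thus statement 2 fails.

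Every straight line is stochastically viable, with a constant control. Each pair $(x,p)$ normal to the circle is normal to one of its tangent lines. A set $\mathcal N$ as in statement 3 would therefore make the circle stochastically viable. Thus statement 3 fails too. □

The reverse inclusion between the kernels also fails for this system, once a clock is added. The set $\{|x|^2=t,\ t\ge1\}$ is stochastically viable, with $\sigma$ chosen orthogonal to $x$. Its guaranteed kernel is empty, since Nature may play $v=0$.

Theorem 5.1 concerns all systems on a given control space. We do not claim that (T) is necessary for each individual system.

## 6 Stochastically Viable Epigraphs

Let us add to (1) a scalar equation

$$d\zeta=\mu(\xi,u)\,dt+\sum_i\nu^i(\xi,u)\,dW^i.$$

Let $g:\mathbf R^m\to\mathbf R$ be lower semicontinuous, with $g(x)\ge-c(1+|x|)$. For $t\le T$, let $\mathbf v(t,x)$ be the infimum of the numbers $y$ such that some relaxed solution starting at $(x,y)$ satisfies $\zeta(T-t)\ge g(\xi(T-t))$ almost surely. This is a stochastic target problem, whose dynamic programming equation is in general of second order [19]. We write $\partial_-$ for the regular subdifferential.

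**Theorem 6.1** *Assume that the joint system $(\xi,\zeta)$ satisfies (H) and (T). Then $\mathbf v$ is the smallest lower semicontinuous function $w:(-\infty,T]\times\mathbf R^m\to\mathbf R\cup\{+\infty\}$ with $w(T,\cdot)=g$ and the following property. For $t<T$ and $(p_t,p_x)\in\partial_-w(t,x)$, there is $u\in U$ such that*

$$\begin{cases}i)&\langle p_x,\sigma^i(x,u)\rangle=\nu^i(x,u),\quad i=1,\dots,n,\\ ii)&p_t+\langle p_x,\mathbf s(x,u)\rangle-\mu(x,u)+\frac12\sum_iD\nu^i(x,u)\sigma^i(x,u)\le0.\end{cases}$$

**Proof —** Add a clock, and take $K=\{t\le T\}$ and $C=\{T\}\times\mathcal Ep(g)$. The stochastic kernel is closed and stable under increasing $y$, so it is the epigraph of $\mathbf v$. Taking expectations shows that $\mathbf v>-\infty$, and clearly $\mathbf v(T,\cdot)=g$.

The displayed property is the first-order condition for $\mathcal Ep(w)$ outside $C$, restricted to the normals $(p_t,p_x,-1)$. Up to positive multiples, all other normals are horizontal, and a normal at a point above the graph is also normal at the point of the graph below it. A horizontal normal is a limit of positive multiples of normals $(p_t,p_x,-1)$ at nearby points ([18], Theorem 8.9). The coefficients do not depend on $y$, so the property is equivalent to the full first-order condition. Theorem 3.1 concludes the proof. □

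Differential games were related to the propagation of maxima in [6, Bardi & Da Lio]. Under (T), we can say exactly which sets are sets of maxima.

**Corollary 6.2** *Assume (H) and (T). Let $S$ be a nonempty relatively closed subset of an open set $\Omega$. Then $S$ is the set of maximum points of some upper semicontinuous viscosity subsolution of $\max_uL_uw\ge0$ in $\Omega$ if and only if $\mathcal U(x,p)\ne\emptyset$ for all $x\in S$ and $p\in N_S(x)$.*

**Proof —** We pass to an indicator function, as in [5, Bardi & Cesaroni]. If $w$ is a subsolution with maximum set $S$, then the functions $e^{j(w-\max w)}$ are subsolutions, since the exponential is convex and increasing. So is their decreasing limit $\mathbf 1_S$ ([12, Crandall, Ishii & Lions], Lemma 6.1).

Thus $S$ is a maximum set exactly when $\mathbf 1_S$ is a subsolution. By definition, this means that the closed set $S\cup\Omega^c$ satisfies the second-order condition outside $\Omega^c$. Apply Theorem 3.1. □

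**Example: Hedging with a Restricted Set of Positions —** Consider Bachelier's model

$$d\xi=dW,\qquad d\zeta=u\,dW,$$

where the number $u$ of shares must belong to a compact set $U\subset[0,1]$ containing $0$ and $1$. Take $\xi(0)=0$ and the covered-call payoff $g(x)=\min(x,0)$ at time $T>0$.

In the game, the least initial wealth that guarantees this payoff is $0$. The position $u=0$ achieves it, and the tyche $v=0$ forbids less. The stochastic price shows that the threshold is one of measure, not of topology.

**Proposition 6.3** *The stochastic price $\mathbf v(0,0)$ is $0$ if $U$ has Lebesgue measure zero, and is negative otherwise.*

**Proof —** A null set is thin, so the first case follows from Theorem 3.1.

Suppose that $\ell:=|U|>0$. For $r\in[0,\ell]$, choose $q(r)\in U$ with $|U\cap[q(r),1]|=r$. Then $q(r)-q(r')\ge r'-r$ for $r<r'$. Extend $q$ by $1$ to the left and by $0$ to the right. Put

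$$a:=\int_0^\ell q\in(0,\ell),\qquad J:=[-a,\ell-a],\qquad f(z):=-\int_{z+a}^\infty q.$$

Then $f=g$ outside $J$ and $f(0)<0$. In the sense of distributions,

$$f''\le-\mathbf 1_J,\qquad zf'-f\le\ell\,\mathbf 1_J.$$

Let $\rho(t):=\sqrt{(T-t)/\ell}$ and $w(t,x):=\rho f(x/\rho)$ for $t<T$. With $z=x/\rho$,

$$\partial_tw+\tfrac12\partial_x^2w=\frac{zf'(z)-f(z)}{2\ell\rho}+\frac{f''(z)}{2\rho}\le0.$$

Mollify $w$, apply Itô's formula and pass to the limit. This is legitimate because $\partial_xw$ is bounded and $W(s)$ has a density. As $t\to T$, $w(t,\cdot)$ converges uniformly to $g$. We obtain, almost surely,

$$g(W(T))\le\sqrt{T/\ell}\;f(0)+\int_0^Tq\big(a+W(s)/\rho(s)\big)\,dW(s).$$

The integrand takes its values in $U$, and the initial wealth $\sqrt{T/\ell}\,f(0)$ is negative. □
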